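# The Cascaded Mixing Mechanism: Optimal Private Sketches in $\widetilde O(nd)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A subsampled Hadamard transform compresses an $n\times d$ matrix $X$ in $\widetilde O(nd)$ time, whatever its shape. Under differential privacy (DP), one can only approximate $X^\top X+\gamma I$ for some ridge $\gamma$, and the dense Gaussian sketch attains the optimal value $\gamma=\widetilde\Theta(\sqrt d/\varepsilon)$. The FastMix mechanism of Lev et al. (2026) is faster, but its ridge grows with $\|X\|$ and its runtime has an additive $d^3$ term. We show that both losses can be removed together. Our mechanism attains the optimal ridge in $\widetilde O(nd)$ arithmetic operations for every $n$ and $d$, with no additive term. For any larger ridge it reads $\widetilde O(n\sqrt d/\gamma)$ rows and runs in time nearly linear in their size. We prove that this many rows are necessary, up to logarithmic factors. The construction combines a cascade of secret block Gaussian sketches, a method for making the error of a quadratic estimator Gaussian, and fast rectangular matrix multiplication. As an application, we estimate a Gaussian covariance privately in spectral norm, from a nearly optimal number of samples, in nearly linear time.

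## 1 Introduction

Many algorithms use a data matrix $X\in\mathbb R^{n\times d}$ only through a constant-factor spectral approximation of $X^\top X$. Randomized sketches produce such an approximation in about the time needed to read $X$, which is much less than the time needed to form $X^\top X$.

When the rows of $X$ are personal records of norm at most one, differential privacy forces a ridge of order $\sqrt d/\varepsilon$ into the approximation (Dwork et al., 2014). Two classical mechanisms attain this ridge. One adds Gaussian noise to $X^\top X$. The other releases a noisy dense Gaussian sketch of $X$ (Blocki et al., 2012; Sheffet, 2019; Lev et al., 2025). Both multiply a $d\times n$ matrix by an $n\times d$ matrix.

Lev et al. (2026) asked whether a private sketch can also be fast. Their mechanism, FastMix, applies a Hadamard sketch and then a small Gaussian sketch. For constant $\varepsilon$, it has ridge $\widetilde O(\sqrt d\,(1+\|X\|))$ and runtime $\widetilde O(nd+d^3)$. They list the cost of the second sketch among its drawbacks.

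Both losses matter most when data are scarce. An isotropic dataset has $X^\top X\approx (n/d)I$, so a private sketch first becomes informative at $n\approx d^{3/2}$. At that size the input has $d^{5/2}$ entries, and an additive $d^3$ dominates the runtime. The ridge guaranteed by FastMix is then about $d^{3/4}$, which exceeds every eigenvalue of $X^\top X$. This leads to the question we study:

> *Can the optimal ridge be attained at the speed of a Hadamard sketch, for every shape of the input?*

### 1.1 Our Contributions

We answer this question affirmatively (Theorem 1). For every $\gamma$ above a threshold $\widetilde O(\sqrt d/\varepsilon)$, our mechanism runs in time $\widetilde O(d+nd^{3/2}/\gamma)$, which is at most $\widetilde O(nd)$. At $n=d^{3/2}$ this gives $\widetilde O(d^{5/2})$. The classical mechanisms take $d^{8/3+o(1)}$ there, even with the most recent matrix multiplication bounds. A variant for sparse inputs runs in time $\widetilde O(n+\mathrm{nnz}(X)+d^{5/2})$.

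We also show that the trade-off between time and ridge is optimal, up to logarithmic factors, among mechanisms that read whole rows (Theorem 2). Without privacy, $\widetilde O(n/\gamma)$ uniformly sampled rows suffice. In this model, privacy therefore costs a factor $\widetilde\Theta(\sqrt d)$ in time.

Section 4 applies the mechanism to Gaussian covariance estimation. Our results are asymptotic. They rely on fast matrix multiplication and carry large logarithmic factors.

## 2 Problem Setup and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The space $\mathbb S^d$ of real symmetric $d\times d$ matrices has inner product $\langle S,T\rangle=\operatorname{tr}(ST)$ and identity operator $\mathrm{Id}$. The letter $W$ denotes a standard Gaussian element of $\mathbb S^d$, independent of everything else. We set $\operatorname{sym}(B)=(B+B^\top)/2$. We write $H\approx_\chi M$ for $(1-\chi)M\preceq H\preceq(1+\chi)M$.

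Throughout, $K=\lceil c_0\log(2nd/\delta)\rceil$ for a large constant $c_0$, and subroutines use the same $K$. The notation $\widetilde O$ hides powers of $K$. A quantity is *negligible* if it is at most $(Knd)^{O(1)}e^{-K}$, with an exponent independent of $c_0$. An event holds *w.h.p.* if it fails with negligible probability. Taking $c_0$ large makes every negligible quantity below smaller than $\delta$.

**Problem Setup.** The rows of $X$ have norm at most one. A *$(\chi,\gamma)$-sketch* of $X$ is a matrix
$$H\approx_\chi X^\top X+\gamma I,$$
given either explicitly or in the form $R^\top R+\gamma I$. The accuracy $\chi\in(0,1/2]$ is an arbitrary fixed constant, on which other constants may depend. If $\lambda_{\min}(X^\top X)\ge\gamma$, then $H-\gamma I\approx_{2\chi}X^\top X$.

Time is the number of exact real arithmetic operations, square roots and random draws. Constants that depend only on $K$ are precomputed.

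### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by zeroing a row. Random variables $\mathsf A,\mathsf B$ are *$(\varepsilon,\delta)$-close* if $\Pr(\mathsf A\in S)\le e^\varepsilon\Pr(\mathsf B\in S)+\delta$ for all measurable $S$, and likewise with $\mathsf A$ and $\mathsf B$ exchanged. We write $\mathsf A\sim_\varepsilon\mathsf B$ if this holds with negligible $\delta$. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on any two neighbors are $(\varepsilon,\delta)$-close.

### 2.2 Rectangular Matrix Multiplication

Let $\omega(k)$ be the exponent of a matrix product whose three dimensions are $m,m,m^k$, in any order.

**Proposition 1** (Le Gall and Urrutia, 2018, Table 3). $\omega(3/5)\le2.093981$ and $\omega(5/2)\le3.721503$.

These two products therefore cost $O(m^{2.1})$ and $O(m^{3.725})$. The first bound implies that square products cost $O(m^{5/2})$. By block recursion, so do inversion and Cholesky factorization of positive definite matrices.

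## 3 The Cascaded Mixing Mechanism

We first treat inputs with a known spectral bound. Let $\kappa=K^{O(1)}$ be a power of two, fixed below, and put $\Lambda=\kappa\sqrt d$. Call a matrix $A$ *bounded* if its rows have norm at most one and $\|A\|^2\le2\Lambda$. In describing the mechanism we assume that $d\ge K^{200}$ and that $d$ is a power of $2^{10}$. Appendix D removes both assumptions.

**The cascade.** Define compression ratios $t_1<\dots<t_L=d^{1/10}$ backwards. While $t_\ell>K^{20}$, let $t_{\ell-1}$ be the least power of two that is at least $t_\ell^{9/10}$. Then
$$K^{18}\le t_1\le K^{20},\qquad t_\ell/t_{\ell-1}\ge K^2/2,\qquad L=O(\log\log d).\tag{1}$$
Set $a_\ell=t_\ell^4$, $b=d^{3/5}$ and $J=\Lambda/t_L$.

Build a forest with $J$ roots. Each root has $b$ children, which form level $L$. Each node at level $\ell\ge2$ has $(t_\ell/t_{\ell-1})^5$ children. Level $\ell$ thus has $\Lambda d/t_\ell^5$ nodes.

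Assign each row of $A$ independently to a uniformly random node of level 1. A node at level $\ell$ stacks the rows it receives and multiplies the stack on the left by a fresh matrix with $a_\ell$ rows and i.i.d. $\mathcal N(0,1/a_\ell)$ entries. It sends the result to its parent. Root $j$ only stacks what it receives, and obtains $Y_j\in\mathbb R^{d\times d}$. Define
$$\Phi(A)=\sum_{j=1}^J Y_j^\top Y_j .$$

**Lemma 1.** There is an absolute constant $c_1$ such that the following hold whenever $K\le\kappa\le K^{O(1)}$.

1. If $A$ is bounded, then w.h.p. $\max_j\|Y_j\|^2=O(Kd^{1/10})$ and $\|\Phi(A)-A^\top A\|=O(\Lambda\sqrt{K/\kappa})$.
2. If $A,A'$ are bounded neighbors and $\sigma\ge K^{c_1}$, then $\Phi(A)+\sigma W\sim_{1/K}\Phi(A')+\sigma W$.
3. The matrices $Y_1,\dots,Y_J$ can be computed in time $\widetilde O(n+\mathrm{nnz}(A)+d^{5/2})$.

**Proof Sketch.** A record affects one path of the forest. We show by backward induction that the law of the error added from level $\ell$ onward is insensitive to a rank-one change in the Gram matrix entering that level. Such a change causes two rank-one changes at the next level, together with a Gaussian cross term that the noise hides. The privacy loss doubles at each of the $O(\log\log d)$ levels. For the runtime, level $\ell$ spends $O(t_\ell^{9/10})$ operations per input entry, and its input has already shrunk by the factor $t_{\ell-1}\ge t_\ell^{9/10}$. The full proof is in Appendix B.

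From now on, $\kappa$ is the least power of two that is at least $K^{2c_1+5}$, and $\sigma^2=K^3\kappa$.

**Gaussianization.** Proposition 1 does not let us compute $\Phi(A)$ in time $\widetilde O(d^{5/2})$. We instead sample $\Phi(A)+\sigma W$ directly.

Let $p(z)=\sum_{i=0}^{2K}(-2z)^i/i!$. As an even-degree Taylor polynomial of an exponential, $p$ has no real root. It also has no root with $|z|\le1/4$, since $|p(z)-1|\le e^{1/2}-1$ there. Pairing conjugate roots gives
$$p(z)=\prod_{s=1}^K(1-2c_sz+\theta_sz^2),\qquad |c_s|\le4,\quad 0<\theta_s\le16.\tag{2}$$
For independent $u_1,\dots,u_K\sim\mathcal N(0,I_d)$, define a matrix $M$ and a positive semidefinite (PSD) operator $\mathcal V$ on $\mathbb S^d$ by
$$M=\sum_s c_su_su_s^\top,\qquad \mathcal V(T)=\sum_s\theta_s\operatorname{sym}(Tu_su_s^\top).$$

**Lemma 2.** There is $\nu^2=O(Kd)$ such that $\mathcal V\preceq\frac{\nu^2}{2}\mathrm{Id}$ w.h.p., and the law of $M+\mathcal N(0,\nu^2\mathrm{Id}-\mathcal V)$ is within negligible total variation distance of $\mathcal N(I,\nu^2\mathrm{Id})$. Here the noise is drawn conditionally on $u_1,\dots,u_K$, and is arbitrary if the bound on $\mathcal V$ fails.

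**Proof Sketch.** After the white noise is divided out, the moment generating function at $T$ is $\det p(T)^{-1/2}$. This agrees with $e^{\operatorname{tr}T}$ to order $2K$. The Bargmann isometry turns that agreement into an $L^2$ bound on the density. The full proof is in Appendix C.

Lemma 2 lets a matrix of rank $K$ stand in for the identity in $Y_j^\top IY_j$, provided the noise is reshaped to match. Algorithm 1 averages $b$ such replacements for each $j$. It uses the degree-$2K$ Taylor polynomial $\psi$ of $\sqrt{1-x}$. The matrices $\Delta_c$ and $\Delta_\theta$ are diagonal of order $Kb$, and hold $b$ repetitions of $(c_s)$ and $(\theta_s)$ respectively.

> **Algorithm 1: CascadeMix**
>
> **Input:** $X\in\mathbb R^{n\times d}$ and a public matrix $P\in\mathbb R^{d\times d}$.
>
> 1. Run the cascade on $X$. Let $Y_j$ be its $j$th output times $P$, kept in factored form.
> 2. For $j\le J$, draw $U_j\in\mathbb R^{d\times Kb}$ with i.i.d. $\mathcal N(0,1)$ entries and compute $Q_j=Y_j^\top U_j$.
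> 3. Define the operator $\mathcal U(T)=b^{-2}\sum_j\operatorname{sym}(Y_j^\top Y_jTQ_j\Delta_\theta Q_j^\top)$.
> 4. **Output** $\widehat\Sigma=b^{-1}\sum_jQ_j\Delta_cQ_j^\top+\sigma\,\psi(\mathcal U/\sigma^2)\,W$.

**Proposition 2.** CascadeMix runs in time $\widetilde O(n+\mathrm{nnz}(X)+d^{5/2})$. If $XP$ is bounded, then w.h.p. $\|\widehat\Sigma-P^\top X^\top XP\|\le\chi\Lambda/6$. If $X,X'$ are neighbors and $XP,X'P$ are both bounded, then the two outputs satisfy $\widehat\Sigma\sim_{1/K}\widehat\Sigma'$.

The proof is in Appendix D. Our main theorem removes the spectral bound and the additive $d^{5/2}$.

**Theorem 1.** For every $\chi\in(0,1/2]$ there is a constant $c$ with the following property. Let $n,d\ge1$, $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and
$$\gamma\ \ge\ c\,\frac{\sqrt d}{\varepsilon}\,\log^c\frac{2nd}{\delta}.$$
There is an $(\varepsilon,\delta)$-DP mechanism that, for every $X$, with probability at least $1-\delta$, outputs a $(\chi,\gamma)$-sketch, reads $\widetilde O(n\sqrt d/\gamma)$ rows, and runs in time
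$$\widetilde O\big(d+nd^{3/2}/\gamma\big)\ \le\ \widetilde O(nd).$$
A second mechanism has the same privacy and accuracy and runs in time $\widetilde O(n+\mathrm{nnz}(X)+d^{5/2})$.

**Proof Sketch.** We halve the ridge $O(\log n)$ times, each time using the previous private estimate to choose $P$. Subsampling handles small $\varepsilon$ and large $\gamma$. When only $m\ll d^{3/2}$ rows remain, the effective rank is about $r=m/\sqrt d$. We then split the columns into $d/r$ groups, privately regress every group on the first, and reassemble the results. The full proof is in Appendix E.

**Theorem 2.** Let $d\ge2$, $100\le\gamma\le n$, $\varepsilon\le1$ and $\delta\le1/(100n)$. Suppose an $(\varepsilon,\delta)$-DP mechanism accesses $X$ by adaptive row queries and, for every $X$, outputs a $(1/100,\gamma)$-sketch with probability at least $0.99$. Then $\gamma\ge\sqrt{d-1}/(5\varepsilon)$, and on some input the expected number of queries is at least
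$$\frac{n\sqrt{d-1}}{6\gamma\sqrt{\log(100n)}} .$$

**Proof Sketch.** We use fingerprinting (Bun et al., 2014; Dwork et al., 2015). Accuracy forces a total correlation of order $d$ between the output and the rows. An unread row contributes nothing, and privacy limits a read row to $O(\sqrt{d\log n})$. The bound on $\gamma$ is known and is included for completeness. The full proof is in Appendix F.

**Comparison to Existing Literature.** The table takes $\varepsilon=1$ and omits logarithmic factors. Its last column allows every method the best known matrix multiplication bounds.

| Mechanism | Ridge | Time | Time at $n=d^{3/2}$ |
|---|---|---|---|
| Noisy Gram matrix, or Gaussian sketch | $\sqrt d$ | one $d\times n\times d$ product | $d^{8/3+o(1)}$ |
| FastMix | $\sqrt d\,(1+\lVert X\rVert)$ | $nd$ plus $d\times d\times d$ products | $d^{5/2}$ |
| Theorem 1 | $\sqrt d$ | $nd$ | $d^{5/2}$ |

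The earlier fast mechanism of Upadhyay (2014) has ridge $\widetilde O(d/\varepsilon^2)$ at this sketch size. Kapralov et al. (2016) imitate a $d$-row Gaussian sketch within total variation $\delta$ after hashing to $\widetilde O(d^{5/2}/\delta)$ rows, which gives no compression when $\delta<1/n$.

**Sources of the Techniques.** FastMix treats its first sketch as public, whereas our analysis needs every level of the cascade to be secret. Tětek (2022) uses the secret randomness of an approximation algorithm to obtain privacy for scalar outputs. Bamberger and Krahmer (2021) accelerate a chain of non-private embeddings by rectangular matrix multiplication. Writing an inverse determinant of a polynomial as a product of Gaussian integrals, one for each pair of roots, is the multiboson identity of Lüscher (1994). The ridge halving follows the private preconditioning of Kamath et al. (2019). The reduction for wide inputs uses the stable-rank embedding property studied by Cohen et al. (2016).

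**Complexity.** Building on OpenAI (2026), Uznański (2026) obtains $\omega(k)\le1+k+\frac1{4k}$ for $k\ge1/2$. This gives the exponent $8/3$ in the table, and it exceeds the input exponent $1+k$ for every fixed $k$. Our proofs use only Proposition 1.

## 4 Application: Fast Private Covariance Estimation

Estimating a Gaussian covariance to constant relative spectral error under DP requires $\widetilde\Omega(d^{3/2}/\varepsilon)$ samples (Narayanan, 2023). The estimators of Kamath et al. (2019) and Brown et al. (2023) attain this sample size, and both form empirical covariance matrices. Our mechanism avoids that step.

**Theorem 3.** Let $\beta\ge2$ be known, and let $\varepsilon\le1$. There is an $(\varepsilon,\delta)$-DP algorithm that takes $n=\widetilde O(d^{3/2}\log\beta/\varepsilon)$ vectors in $\mathbb R^d$ and runs in time $\widetilde O(nd)$. If the vectors are i.i.d. $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq\beta I$, then it outputs $\widehat\Sigma\approx_\chi\Sigma$ with probability at least $1-\delta$.

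**Proof Sketch.** We run recursive preconditioning with our sketch in each round. The preconditioner is never applied to individual samples, and their preconditioned norms are checked by a random projection. The full proof is in Appendix G.

## 5 Discussion and Future Work

Up to logarithmic factors, a private spectral sketch can have both the ridge of the dense Gaussian sketch and the runtime of a Hadamard sketch. Neither the factor $1+\|X\|$ nor the additive cubic cost of FastMix is inherent.

We do not know whether this is possible without fast matrix multiplication, which is the main obstacle to a practical version. Theorem 2 counts whole rows, so a mechanism that reads single entries might be faster still. For sparse inputs, it remains open whether the term $d^{5/2}$ can be reduced.

## Appendix A. Standard Facts

**Fact 1** (matrix Bernstein; Tropp, 2012). Let $A_i$ be independent PSD matrices of order $k$, with $\|A_i\|\le R$ and $\|\sum\mathbb EA_i\|\le\mu$. With probability at least $1-2ke^{-K}$,
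$$\Big\|\sum(A_i-\mathbb EA_i)\Big\|\le\sqrt{2KR\mu}+KR,\qquad\text{and so}\qquad\Big\|\sum A_i\Big\|\le2\mu+2KR .$$
For unbounded $A_i$ we apply the second bound to $A_i\mathbf 1\{\|A_i\|\le R\}$, whose mean is smaller in the PSD order.

**Fact 2** (Halko et al., 2011, Propositions 10.1 and 10.3). If $Z$ has $a$ independent rows with law $\mathcal N(0,C/a)$, then with probability at least $1-e^{-K}$,
$$\|Z\|\le\sqrt{\|C\|}\,\big(1+\sqrt{2K/a}\big)+\sqrt{\operatorname{tr}C/a}.$$
Also $\Pr(\|W\|>2\sqrt d+x)\le e^{-x^2/2}$. Hence $\mathbb E\exp(\|W\|^2/c_2)\le e^{d/2}$ for an absolute constant $c_2\ge1$.

**Fact 3.** Let $\rho\le1$. Then $W+V\sim_{O(K\rho)}W$ in each of these cases:

- (a) $V$ is fixed and $\|V\|_F\le\rho$.
- (b) $V$ is an independent centered Gaussian whose covariance operator has Frobenius norm at most $\rho$.

*Proof.* Case (a) is the Gaussian mechanism. In case (b), let $\lambda_i$ be the eigenvalues of the covariance. In its eigenbasis the log-likelihood ratio is $\frac12\sum_i\big[\frac{\lambda_i}{1+\lambda_i}y_i^2-\log(1+\lambda_i)\big]$. Under either law this equals $\frac12\sum_i\lambda_i'(g_i^2-1)+O(\rho^2)$, where the $g_i$ are independent standard normals and $0\le\lambda_i'\le\lambda_i$. By Laurent and Massart (2000, Lemma 1), its absolute value is $O(K\rho)$ with probability at least $1-2e^{-K}$. ∎

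We also use four standard rules, with all privacy parameters at most one.

- *Chaining.* An $(\varepsilon_1,\delta_1)$-close step followed by an $(\varepsilon_2,\delta_2)$-close step is $(\varepsilon_1+\varepsilon_2,\,e(\delta_1+\delta_2))$-close.
- *Conditioning.* If two variables are $(\varepsilon,\delta)$-close given a common random variable, outside an event of probability $\delta'$, then they are $(\varepsilon,\delta+\delta')$-close.
- *Composition* (Dwork and Roth, 2014). A sequence of $G$ adaptive $(\varepsilon,\delta)$-close steps is $(G\varepsilon,G\delta)$-close. It is also $(\sqrt{2GK}\varepsilon+2G\varepsilon^2,\,G\delta+e^{-K})$-close.
- *Subsampling* (Balle et al., 2018). Keeping each row independently with probability $q$ turns a $(1,\delta)$-DP mechanism into a $(2q,\delta)$-DP mechanism.

The last rule concerns adding or removing a row. It applies here because, once their public parameters are fixed, our mechanisms have output laws that depend only on the multiset of nonzero rows.

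## Appendix B. Proof of Lemma 1

For a node $v$, let $C_v$ and $D_v$ be the Gram matrices of its input and output. Let $\Sigma_v$ be the Gram matrix of the rows of $A$ assigned to its subtree. Given the assignment, disjoint subtrees are independent and $\mathbb ED_v=\mathbb EC_v=\Sigma_v$. Given its input, a node at level $\ell$ outputs $a_\ell$ independent rows with law $\mathcal N(0,C_v/a_\ell)$.

For PSD $C$, define
$$|C|_\ell=\max\{\|C\|/t_\ell,\ \operatorname{tr}C/t_\ell^5\}.$$
This quantity is monotone and subadditive. Call $C$ *$\ell$-admissible* if $|C|_\ell\le12$.

Suppose a node at level $\ell$ has an $\ell$-admissible input. By Fact 2, its output satisfies $\|D\|\le108t_\ell$ with probability at least $1-e^{-K}$. Since $D$ has rank at most $t_\ell^4$, this and (1) give
$$|D|_\ell\le108,\qquad |D|_{\ell+1}\le216/K^2\quad(\ell<L).\tag{3}$$

### B.1 Accuracy

We have $\|A^\top A\|\le2\Lambda$ and $\operatorname{tr}A^\top A\le2\Lambda d$. For $v$ at level $\ell$, averaging over the assignment gives $\|\mathbb E\Sigma_v\|\le2t_\ell^5/d\le2$ and $\mathbb E\operatorname{tr}\Sigma_v\le2t_\ell^5$. For a root, $\|\mathbb E\Sigma_v\|\le2t_L$.

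Apply Fact 1 with $R=1$ to these matrices and to their traces. W.h.p., $|\Sigma_v|_\ell\le5$ at every level $\ell$, and $\|\Sigma_v\|\le5t_L$ at every root. Fix such an assignment.

We claim that w.h.p.
$$|C_v|_\ell\le11\quad\text{for every }\ell\text{ and every }v\text{ at level }\ell.\tag{4}$$
At level 1 this holds because $C_v=\Sigma_v$. If it holds at level $\ell-1$, then the children of $v$ satisfy (3). Fact 1, applied to their truncated outputs and traces, gives
$$|C_v|_\ell\le10+2K\cdot216/K^2\le11 .$$
Each node contributes $O(de^{-K})$ to the total failure probability, so (4) follows. The same argument at a root gives $\|Y_j\|^2\le10t_L+216Kt_L$.

Finally, $\Phi(A)$ is the sum of $D_v$ over level $L$. W.h.p. it equals the sum of $\overline D_v=D_v\mathbf 1\{\|D_v\|\le108t_L\}$. By Fact 1, the latter sum is w.h.p. within
$$O\big(\sqrt{Kt_L\Lambda}+Kt_L\big)=O\big(\Lambda\sqrt{K/\kappa}\big)$$
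of its mean.

It remains to bound the bias from truncation. Since $\mathbb E[(\operatorname{tr}D_v)^2\mid C_v]\le3(\operatorname{tr}C_v)^2$, Minkowski's inequality and induction give $(\mathbb E(\operatorname{tr}D_v)^2)^{1/2}\le3^{L/2}\operatorname{tr}\Sigma_v$. By Cauchy–Schwarz, the total bias is at most $3^{L/2}n$ times the square root of a negligible probability. This is at most one. ∎

### B.2 Differential Privacy

Let $A'$ contain the row $x$ where $A$ has a zero row. Use the same assignment in both runs, and let $v_1,\dots,v_L$ be the path of this row. Condition on the assignment and on the outputs of all nodes off the path. These have the same law in both runs.

Let $B_1$ be the Gram matrix of the other rows at $v_1$. For $\ell\ge2$, let $B_\ell$ be the sum of $D_v$ over the children $v\ne v_{\ell-1}$ of $v_\ell$. Since $B_\ell\preceq C_{v_\ell}$, by (4) we may assume that $|B_\ell|_\ell\le11$ for all $\ell$.

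Put $\sigma_0=\sigma/\sqrt{L+1}$. For PSD $C$, define random matrices by $E_{L+1}=0$ and
$$E_\ell(C)=(D-C)+\sigma_0W_\ell+E_{\ell+1}(D+B_{\ell+1}).$$
Here $D=Z^\top Z$, the matrix $Z$ has $a_\ell$ independent rows with law $\mathcal N(0,C/a_\ell)$, and each level uses fresh randomness. The sum telescopes. Up to a common fixed matrix, the two noisy outputs therefore have the law of
$$C+\sigma_0W_0+E_1(C),\tag{5}$$
with $C=B_1$ and $C=B_1+xx^\top$ respectively. Both matrices are 1-admissible.

**Claim.** If $C$ and $C'=C+zz^\top$ are $\ell$-admissible, then $E_\ell(C)$ and $E_\ell(C')$ are $(\varepsilon_\ell,\delta_\ell)$-close, where $\varepsilon_{L+1}=\delta_{L+1}=0$ and
$$\varepsilon_\ell=2\varepsilon_{\ell+1}+O(K/\sigma_0),\qquad\delta_\ell=O(\delta_{\ell+1}+e^{-K}).$$

*Proof.* We use backward induction, and write $t=t_\ell$ and $a=t^4$. Let $g\sim\mathcal N(0,I_a/a)$ be independent of $Z$. Then $Z'=Z+gz^\top$ has independent rows with law $\mathcal N(0,C'/a)$. With $D'=Z'^\top Z'$,
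$$D'-C'=(D-C)+\underbrace{(\|g\|^2-1)zz^\top}_{V_1}+\underbrace{Z^\top gz^\top+zg^\top Z}_{V_2}.$$
We pass from $E_\ell(C')$ to $E_\ell(C)$ in three steps.

*Step 1: the later levels.* This step is empty if $\ell=L$. Let $\Pi$ be the orthogonal projection onto $g$. Since $(I-\Pi)Z'=(I-\Pi)Z$, the matrix $D^\circ=Z^\top(I-\Pi)Z$ satisfies
$$D=D^\circ+Z^\top\Pi Z,\qquad D'=D^\circ+Z'^\top\Pi Z'.$$
Both increments are PSD of rank at most one. By (3), with probability at least $1-2e^{-K}$, both $D+B_{\ell+1}$ and $D'+B_{\ell+1}$ are $(\ell+1)$-admissible. By monotonicity, so is $D^\circ+B_{\ell+1}$.

Condition on $(Z,g,W_\ell)$ and apply the induction hypothesis twice. At cost $2\varepsilon_{\ell+1}$, this replaces $E_{\ell+1}(D'+B_{\ell+1})$ by $E=E_{\ell+1}(D+B_{\ell+1})$. After the replacement, $(Z,E)$ is independent of $(g,W_\ell)$.

*Step 2: removing $V_1$.* We have $\|z\|^2\le\|C'\|\le12t$. With probability $1-O(e^{-K})$, we also have $|\|g\|^2-1|=O(\sqrt K/t^2)$, and hence $\|V_1\|_F\le1$. Condition on $(Z,E,g)$ and apply Fact 3(a) with the noise $\sigma_0W_\ell$. This removes $V_1$ at cost $O(K/\sigma_0)$.

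*Step 3: removing $V_2$.* Now condition only on $(Z,E)$, with $\|Z\|^2\le108t$. Then $V_2$ is the image of $g$ under a linear map of norm at most $2\|Z\|\|z\|=O(t)$. It is therefore a centered Gaussian whose covariance has rank at most $a$ and operator norm $O(t^2/a)$. The Frobenius norm of this covariance is $O(t^2/\sqrt a)=O(1)$. Fact 3(b) removes $V_2$ at cost $O(K/\sigma_0^2)$.

What remains is $E_\ell(C)$. Chaining the three steps proves the claim. ∎

By (1), $2^{O(L)}=K^{O(1)}$. Thus $\varepsilon_1=O(2^LK/\sigma_0)$, and $\delta_1$ is negligible. Fact 3(a), applied with $\sigma_0W_0$, removes the remaining shift $xx^\top$ in (5). For a large enough absolute constant $c_1$, the total loss is at most $1/K$. ∎

### B.3 Runtime

Level 1 costs $O(a_1(n+\mathrm{nnz}(A))+\Lambda d^2)$, and $a_1\le K^{80}$.

For $\ell\ge2$, a node receives $a_\ell t_\ell/t_{\ell-1}$ rows, and $a_\ell^{5/2}=t_\ell^{10}$ divides $d$. Cut its input into blocks of size $a_\ell\times a_\ell^{5/2}$. Each block is multiplied by an $a_\ell\times a_\ell$ matrix, which costs $O(a_\ell^{3.725})$ by Proposition 1. The cost per input entry is
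$$O(a_\ell^{0.225})=O(t_\ell^{9/10})=O(t_{\ell-1}).$$
The level has $\Lambda d^2/t_{\ell-1}$ input entries, so it costs $O(\Lambda d^2)=\widetilde O(d^{5/2})$. ∎

## Appendix C. Proof of Lemma 2

Set $\nu^2=11000\,c_2Kd$. Let $S=\sum_s\|u_s\|^2$ and $\mathcal E=\{S\le16Kd\}$. On $\mathcal E$ we have $\|\mathcal V\|\le16S\le\nu^2/2$. Since $\mathbb Ee^{S/4}=2^{Kd/2}$,
$$\Pr(\mathcal E^c)\le\mathbb E[\mathbf 1_{\mathcal E^c}e^{S/8}]\le e^{-2Kd}\,2^{Kd/2}\le e^{-3Kd/2}.\tag{6}$$

Consider the sub-probability law of $M-I+\mathcal N(0,\nu^2\mathrm{Id}-\mathcal V)$ restricted to $\mathcal E$. Let $f$ be its density with respect to $\mathcal G=\mathcal N(0,\nu^2\mathrm{Id})$. This law is a mixture of Gaussians with bounded means and with covariances between $\frac{\nu^2}2\mathrm{Id}$ and $\nu^2\mathrm{Id}$. Hence $f\in L^2(\mathcal G)$. It suffices to show that $\|f-1\|_{L^2(\mathcal G)}$ is negligible.

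Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex symmetric matrices $T$, and define
$$F(T)=\int f(y)\,e^{\langle T,y\rangle-\nu^2\langle T,T\rangle/2}\,d\mathcal G(y).$$
Integrating out the conditional Gaussian gives
$$F(T)=e^{-\operatorname{tr}T}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\sum_su_s^\top\big(c_sT-\tfrac{\theta_s}2T^2\big)u_s\Big].\tag{7}$$

Let $\mathsf T=(W_1+iW_2)/(\sqrt2\,\nu)$. The Bargmann (1961) isometry states that
$$\|f-1\|_{L^2(\mathcal G)}^2=\mathbb E|F(\mathsf T)-1|^2.\tag{8}$$
Indeed, the map $f\mapsto F$ sends the orthonormal Hermite basis to monomials that are orthonormal under the law of $\mathsf T$.

Write $x=\|T\|$. By (2), the exponent inside the expectation in (7) has modulus at most $(4x+8x^2)S$. Also $|\operatorname{tr}T|\le dx$.

**Small $T$.** Suppose $x\le1/40$, so that $4x+8x^2\le1/8$. By (6), dropping the indicator changes (7) by at most $e^{d/40-3Kd/2}\le e^{-K}$.

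For complex symmetric $B$ with $\|B\|<1/2$, we have $\mathbb Ee^{u^\top Bu}=\exp(-\frac12\operatorname{tr}\log(I-2B))$, by analytic continuation from the real case. Let $\tau_1,\dots,\tau_d$ be the eigenvalues of $T$. By (2), the expression (7) without the indicator equals
$$\exp\Big(-\frac12\sum_{k=1}^dh(\tau_k)\Big),\qquad h(z)=\log p(z)+2z,$$
where the logarithm is the analytic branch that vanishes at $z=0$.

The function $h$ is analytic and bounded by $2$ on $|z|\le1/4$, and it has a zero of order $2K+1$ at the origin. The Schwarz lemma gives $|h(\tau_k)|\le2\cdot10^{-2K-1}$. Hence $|F(T)-1|=O(de^{-K})$.

**Large $T$.** Suppose $x>1/40$. Using $S\le16Kd$ and $x\le40x^2$,
$$|F(T)|\le\exp\big(Kd(65x+128x^2)\big)\le\exp(2728Kd\,x^2).$$
Moreover, $\mathbf 1\{x>1/40\}\le\exp(4800Kd\,x^2-3Kd)$. Since $\nu^2\|\mathsf T\|^2\le\|W_1\|^2+\|W_2\|^2$, Fact 2 gives
$$\mathbb E\big[|F(\mathsf T)-1|^2;\ \|\mathsf T\|>\tfrac1{40}\big]\le4e^{-3Kd}\,\mathbb Ee^{\nu^2\|\mathsf T\|^2/c_2}\le4e^{d-3Kd}\le4e^{-2K}.$$

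Substituting both cases into (8) yields $\|f-1\|_{L^2(\mathcal G)}=O(de^{-K})$. ∎

## Appendix D. Proof of Proposition 2

Let $A=XP$. If $d<K^{200}$, we output $A^\top A+\sigma W$ instead of running Algorithm 1. This takes time $\widetilde O(n+\mathrm{nnz}(X))$, and the other two claims follow from Facts 2 and 3(a). Otherwise we pad with zero columns until $d$ is a power of $2^{10}$, and discard the extra coordinates at the end.

**Runtime.** The matrices $Y_j$ are exactly the outputs of the cascade on $A$. Their factors are computed from $X$ within the time of Lemma 1(3).

Forming $Q_j$ and $Q_j\Delta_cQ_j^\top$ takes $O(1)$ products with dimensions $d,d,Kb$. The same holds for the $j$th term of $\mathcal U(T)$, if we begin with $TQ_j$. By Proposition 1, each such product costs $O(Kd^{2.1})$. There are $J=\kappa d^{0.4}$ blocks, and Horner's rule applies $\mathcal U$ only $2K$ times. The total is $\widetilde O(d^{5/2})$.

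**Distribution of the output.** Suppose $A$ is bounded. Condition on a cascade outcome satisfying Lemma 1(1), so that $\|\Phi(A)\|\le3\Lambda$ and $y:=\max_j\|Y_j\|^2=O(Kd^{1/10})$. We show that $\widehat\Sigma$ is within negligible total variation distance of $\Phi(A)+\sigma W$.

The columns of $U_1,\dots,U_J$ form $N=Jb$ independent copies of $(u_1,\dots,u_K)$. Let $M_i,\mathcal V_i$ belong to copy $i$. If this copy lies in $U_j$, put $\mathcal L_i(B)=Y_j^\top BY_j/b$. Then
$$\sum_i\mathcal L_i(I)=\Phi(A),\qquad\sum_i\mathcal L_i(M_i)=\frac1b\sum_jQ_j\Delta_cQ_j^\top,\qquad\sum_i\mathcal L_i\mathcal V_i\mathcal L_i^*=\mathcal U.$$

We need two norm bounds. First,
$$\nu^2\|\mathcal L_i\|^2=O(Kd\,y^2/b^2)=O(K^3)\le\sigma^2/2.\tag{9}$$
Second,
$$\langle T,\mathcal U(T)\rangle\le\frac{16}{b^2}\sum_j\|Y_jTQ_j\|_F^2\le\frac{16y}{b^2}\Big\|\sum_jQ_jQ_j^\top\Big\|\,\|T\|_F^2 .$$
The columns of the $Q_j$ are independent, and w.h.p. each has squared norm at most $2yd$. Also $\mathbb E\sum_jQ_jQ_j^\top=Kb\,\Phi(A)$. By Fact 1, w.h.p.
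$$\|\mathcal U\|\le16yb^{-2}(6Kb\Lambda+4Kyd)=O(K^2\kappa+K^3)\le\sigma^2/2.\tag{10}$$

Now let $\mathcal U_k=\sum_{i\le k}\mathcal L_i\mathcal V_i\mathcal L_i^*\preceq\mathcal U$, and define the hybrids
$$\mathsf H_k=\sum_{i\le k}\mathcal L_i(M_i)+\sum_{i>k}\mathcal L_i(I)+\mathcal N(0,\sigma^2\mathrm{Id}-\mathcal U_k).$$
We set $\mathsf H_k=\bot$ if $\|\mathcal U_k\|>\sigma^2/2$. Then $\mathsf H_0=\Phi(A)+\sigma W$.

Condition on the first $k-1$ copies, with $\|\mathcal U_{k-1}\|\le\sigma^2/2$. By (9), the following randomized map is well defined:
$$B\ \mapsto\ \sum_{i<k}\mathcal L_i(M_i)+\mathcal L_k(B)+\sum_{i>k}\mathcal L_i(I)+\mathcal N\big(0,\sigma^2\mathrm{Id}-\mathcal U_{k-1}-\nu^2\mathcal L_k\mathcal L_k^*\big).$$
It sends $\mathcal N(I,\nu^2\mathrm{Id})$ to $\mathsf H_{k-1}$. It sends $M_k+\mathcal N(0,\nu^2\mathrm{Id}-\mathcal V_k)$ to $\mathsf H_k$, unless $\|\mathcal V_k\|>\nu^2/2$ or $\|\mathcal U_k\|>\sigma^2/2$. By Lemma 2 and (10), consecutive hybrids are at negligible distance after averaging over the conditioning. Since $N=\kappa d$, so are $\mathsf H_0$ and $\mathsf H_N$.

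Finally, $|\psi(x)-\sqrt{1-x}|\le4^{-K}$ on $[0,1/2]$. Under (10), in an eigenbasis of $\mathcal U$, the noise variances of $\widehat\Sigma$ and $\mathsf H_N$ agree up to factors $1+O(4^{-K})$. There are at most $d^2$ coordinates, so the distance between these two is negligible as well.

**Privacy and accuracy.** Privacy now follows from Lemma 1(2). By Lemma 1(1) and Fact 2, the error is w.h.p.
$$O\big(\Lambda\sqrt{K/\kappa}+\sigma\sqrt{Kd}\big)=O\big(\Lambda K^2/\sqrt\kappa\big)\le\chi\Lambda/6 .\qquad∎$$

## Appendix E. Proof of Theorem 1

In this appendix, *$\varepsilon$-private* means $(\varepsilon,\delta')$-DP for a negligible $\delta'$. Since $\chi$ is an arbitrary constant, constant-factor losses in accuracy are harmless.

### E.1 Removing the Spectral Bound

Let $k^*=\lceil\log_2n\rceil$, $\lambda_k=2^{k^*-k}\Lambda$ and $\Gamma_0=2\lambda_0I$. For $k=0,\dots,k^*$, compute $P_k$ with $P_kP_k^\top=\Lambda\Gamma_k^{-1}$, and set
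$$H_k=P_k^{-\top}\,\mathrm{CascadeMix}(X,P_k)\,P_k^{-1}+\lambda_kI,\qquad\Gamma_{k+1}=2H_k.$$
Abort if some $\Gamma_k$ is not positive definite. Otherwise output $H_{k^*}$. The time is $\widetilde O(n+\mathrm{nnz}(X)+d^{5/2})$.

We maintain the invariant
$$X^\top X+\lambda_kI\preceq\Gamma_k\preceq6(X^\top X+\lambda_kI),\tag{11}$$
which holds for $k=0$ because $\lambda_0\ge n$. It implies $\|P_k\|\le1$ and $\|XP_k\|^2\le\Lambda$, so $XP_k$ is bounded. By Proposition 2, the error of $H_k$ lies w.h.p. between $\pm\frac\chi6\Gamma_k$. Hence $H_k\approx_\chi X^\top X+\lambda_kI$, which gives (11) for $k+1$. The output is therefore a $(\chi,\Lambda)$-sketch w.h.p.

For privacy, fix neighbors $X,X'$, where $X$ has the zero row. Modify both runs to stop as soon as (11), stated for $X$, fails. While it holds, $X'P_k$ is bounded too, since $\|X'P_k\|^2\le\Lambda+1$. There are at most $K$ rounds, so by composition the modified runs are $\sim_1$. Stopping has negligible probability on $X$, and hence also on $X'$. The unmodified mechanism is thus 1-private.

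### E.2 Subsampling

Suppose a 1-private mechanism gives a $(\chi,\gamma_1)$-sketch with $\gamma_1\ge K^2$. Keep each row with probability $q$, run the mechanism on the sample $X_S$, and divide its output by $q$. The result is $2q$-private.

Apply Fact 1 after conjugating by $(qX^\top X+\gamma_1I)^{-1/2}$, with $R=1/\gamma_1$ and $\mu=1$. W.h.p.,
$$X_S^\top X_S+\gamma_1I\approx_{O(K^{-1/2})}qX^\top X+\gamma_1I.$$
So the result is a $(2\chi,\gamma_1/q)$-sketch. Applying this to Appendix E.1 gives the second mechanism of Theorem 1, which we record for later use.

**Lemma 3.** For $\varepsilon\le1$ and $\gamma\ge2\Lambda/\varepsilon$, an $\varepsilon$-private mechanism outputs an explicit $(\chi,\gamma)$-sketch w.h.p., in time $\widetilde O(n+\mathrm{nnz}(X)+d^{5/2})$. The same time suffices for an input $XP$ given in factored form, if the rows of $XP$ have norm at most one.

For the last sentence, call $\mathrm{CascadeMix}(X,PP_k)$ in each round.

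### E.3 Wide Inputs

**Lemma 4.** There is $\gamma_1=\widetilde O(\sqrt d)$, with $\gamma_1\ge K^2\sqrt d$, such that for every public $m\ge\sqrt d$ there is a 1-private mechanism with the following property. On inputs with at most $m$ rows, it outputs a $(\chi,\gamma_1)$-sketch w.h.p. in time $\widetilde O(md)$.

*Proof.* Pad $d$ to a power of two. Let $r$ be the least power of two with $r\ge K^3m/\sqrt d$. If $r\ge d$, then $d^{5/2}=\widetilde O(md)$ and Lemma 3 suffices. Otherwise put $G=d/r$. Let $\eta$ be a small constant multiple of $\chi$. Let $\gamma_0\ge K^2\sqrt d$ be chosen below, and put $\gamma'=\gamma_0/G$.

**Mechanism.** Let $U$ be a random diagonal sign matrix times the normalized Hadamard matrix. Assign each column of $\overline X=XU$ independently to a uniformly random one of $G$ groups. Reorder the columns of $U$ so that $\overline X=[X_1,\dots,X_G]$. Abort unless every group has between $1$ and $2r$ columns, which holds w.h.p. and does not depend on the data.

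For each $j\le G$, clip the rows of $[X_1,X_j]$ to squared norm $8K/G$. By Hoeffding's inequality, w.h.p. all entries of $\overline X$ are at most $\sqrt{2K/d}$ in absolute value, and then no row is changed. Rescale and apply Lemma 3 with accuracy $\eta$ and privacy $1/(K\sqrt G)$. This gives, w.h.p.,
$$\widehat M_j\approx_\eta M_j:=[X_1,X_j]^\top[X_1,X_j]+\gamma'I,$$
provided that $\gamma'G/(8K)\ge\widetilde O(\sqrt r)\cdot K\sqrt G$. A choice $\gamma_0=\widetilde O(\sqrt d)$ meets this condition.

The $G$ calls are together 1-private by composition, on inputs with any number of rows. They cost
$$\widetilde O\big(G(mr+r^{5/2})\big)\le\widetilde O(md+d^{3/2}r)=\widetilde O(md).$$

Let $(\widehat F_j,\widehat C_j)$ be the first block row of $\widehat M_j$. Put $\widehat\Theta_j=\widehat F_j^{-1}\widehat C_j$ and $\widehat\Theta=[\widehat\Theta_1,\dots,\widehat\Theta_G]$. Factor $\widehat F_1=R_1^\top R_1$. Output $R^\top R+\gamma_1I$ in factored form, where $R=R_1\widehat\Theta U^\top$ and $\gamma_1=\gamma_0/\eta$. This takes $\widetilde O(Gr^{5/2}+rd)$ further time.

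**Accuracy.** The matrix $N=(XX^\top+\gamma_0I)^{-1/2}X$ has $\|N\|\le1$ and $\|N\|_F^2\le m/\sqrt d$. By Hoeffding's inequality, w.h.p. every column of $NU$ has squared norm at most $2Km/d^{3/2}$. Apply Fact 1 to the random grouping, with summands of norm at most $2KGm/d^{3/2}\le2/K^2$ and $\mu=1$. W.h.p.,
$$G(X_jX_j^\top+\gamma'I)\approx_{1/2}XX^\top+\gamma_0I\qquad\text{for all }j.\tag{12}$$

Let $F=X_1^\top X_1+\gamma'I$, $\Theta_j=F^{-1}X_1^\top X_j$ and $\Theta=[\Theta_1,\dots,\Theta_G]$. The Woodbury identity and (12) give
$$0\preceq\overline X^\top\overline X-\Theta^\top F\Theta=\gamma'\,\overline X^\top(X_1X_1^\top+\gamma'I)^{-1}\overline X\preceq2\gamma_0I.\tag{13}$$
In the same way, the Schur complement of $F$ in $M_j$ satisfies
$$S_j=\gamma'I+\gamma'X_j^\top(X_1X_1^\top+\gamma'I)^{-1}X_j\preceq4\gamma'I.$$

The vectors $(v,0)$ and $(-\Theta_jw,w)$ are $M_j$-orthogonal. Their squared $M_j$-norms are $v^\top Fv$ and $w^\top S_jw$. Their $\widehat M_j$-inner product is $v^\top\widehat F_j(\widehat\Theta_j-\Theta_j)w$. Since $\widehat M_j\approx_\eta M_j$, it follows that
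$$\|F^{-1/2}\widehat F_j(\widehat\Theta_j-\Theta_j)\|\le2\eta\sqrt{\gamma'}.$$
As $\widehat F_j\succeq F/2$, we get $\|F^{1/2}(\widehat\Theta_j-\Theta_j)\|\le4\eta\sqrt{\gamma'}$. Concatenating the $G$ blocks gives $\|F^{1/2}(\widehat\Theta-\Theta)\|\le4\eta\sqrt{\gamma_0}$.

Combine this bound with $\widehat F_1\approx_\eta F$ and (13). For every $v$,
$$\big|\|Rv\|^2-\|Xv\|^2\big|\le O(\eta)\|Xv\|^2+O(\gamma_0)\|v\|^2=O(\eta)\big(\|Xv\|^2+\gamma_1\|v\|^2\big).\qquad∎$$

### E.4 Conclusion

Choose $c$ so that the hypothesis of Theorem 1 implies $\gamma\ge2\max\{\gamma_1,\Lambda\}/\varepsilon$. If $\gamma\ge n/\chi$, then $\gamma I$ is already a valid sketch.

Otherwise put $q=\gamma_1/\gamma\le\varepsilon/2$, so that $qn\ge\chi\gamma_1\ge K\sqrt d$. A sample at rate $q$ has at most $m=4qn$ rows w.h.p., and its indices can be generated in time $\widetilde O(qn)$ by geometric skips. Apply Appendix E.2 to Lemma 4. The result is $\varepsilon$-private, has ridge $\gamma$, and takes time $\widetilde O(qnd)=\widetilde O(nd^{3/2}/\gamma)$. ∎

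## Appendix F. Proof of Theorem 2

Let $k=d-1$ and $\pi=\gamma/n$. Draw $\mu$ uniformly from $[-1,1]^k$. Given $\mu$, draw $b_1,\dots,b_n\in\{\pm1\}^k$ with independent coordinates and mean $\mu$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi)$, and set
$$x_i=\xi_i\,(1,\ b_i/\sqrt k)/\sqrt2 .$$

**Accuracy forces correlation.** Below the diagonal, the first column of $X^\top X$ is $\sum_i\xi_ib_i/(2\sqrt k)$. Take the same part of the output $H$, multiply it by $2\sqrt k/\gamma$, and project it onto $[-1,1]^k$. Call the result $\widehat\mu$.

When the mechanism succeeds, $\|H-X^\top X-\gamma I\|\le(\sum_i\xi_i+\gamma)/100$. Also $\mathbb E\|\gamma^{-1}\sum_i\xi_ib_i-\mu\|^2\le k/\gamma$. Adding the contribution of failure,
$$\mathbb E\|\widehat\mu-\mu\|\le(0.04+0.1+0.02)\sqrt k\le\sqrt k/6 .$$
Since $\mathbb E\|\mu\|^2=k/3$, we obtain $\mathbb E\langle\widehat\mu,\mu\rangle\ge k/6$.

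Let $Z_i=\langle\widehat\mu,b_i-\mu\rangle$. Differentiating the likelihood of the $b_i$ gives
$$(1-\mu_j^2)\,\partial_j\mathbb E[\widehat\mu_j\mid\mu]=\mathbb E\Big[\widehat\mu_j\sum_i(b_{ij}-\mu_j)\,\Big|\,\mu\Big].$$
Integrating by parts in $\mu_j$ and summing over $j$ yields
$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle\widehat\mu,\mu\rangle\ge k/3.\tag{14}$$

**Privacy limits correlation.** Define $Z_i'$ like $Z_i$, but with the mechanism run after zeroing row $i$. In that run, the output is independent of $b_i$ given $\mu$. So $Z_i'$ has mean zero and variance at most $k$.

Put $\tau=\sqrt{2k\log(100n)}$. Hoeffding's inequality gives $\Pr(Z_i'>\tau)\le1/(100n)$. By privacy, $\Pr(Z_i>\tau)\le4/(100n)$.

Let $\mathcal Q_i$ be the event that row $i$ is queried. It is determined by the other rows and the mechanism's coins. Outside $\mathcal Q_i\cap\{\xi_i=1\}$ the output does not depend on $b_i$, so that part contributes zero to $\mathbb EZ_i$. Since $|Z_i|\le2k$,
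$$\mathbb EZ_i\le\pi\tau\Pr(\mathcal Q_i)+0.08k/n .$$
With (14), this gives $\sum_i\Pr(\mathcal Q_i)\ge k/(4\pi\tau)$, which implies the query bound.

For the ridge, condition on $\xi_i=1$ and apply privacy to the positive and negative parts of $Z_i$. This gives
$$\mathbb EZ_i\le\pi\big(\tfrac12(e^\varepsilon-e^{-\varepsilon})\sqrt k+4k\delta\big).$$
By (14), $k/3\le1.2\gamma\varepsilon\sqrt k+0.04k$, and so $\gamma\ge\sqrt k/(5\varepsilon)$. ∎

## Appendix G. Proof of Theorem 3

Put $\eta=\chi/48$, $\gamma=2\Lambda/\varepsilon$ and $N=\lceil K^2d\gamma\rceil$. Let $k^*=\lceil\log_2\beta\rceil$, $\lambda_k=2^{k^*-k}$ and $\Gamma_0=2\lambda_0I$. Round $k=0,\dots,k^*$ uses a fresh batch $X$ of $N$ samples, and aborts if $\Gamma_k$ is not positive definite.

1. Compute $P$ with $PP^\top=(K^2d\,\Gamma_k)^{-1}$.
2. Draw a Gaussian projection $\Pi$ with $O(K)$ rows, which w.h.p. preserves the squared norm of any fixed vector within a factor two. Zero every row $x$ with $\|\Pi P^\top x\|^2>1/2$.
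3. Apply Lemma 3 to $XP$ with accuracy $\eta$, and call the result $H$.
4. Set $\widehat\Sigma_k=N^{-1}P^{-\top}(H-\gamma I)P^{-1}$ and $\Gamma_{k+1}=2(\widehat\Sigma_k+\lambda_kI)$.

The output is $\widehat\Sigma_{k^*}$. Each round costs $\widetilde O(Nd+d^{5/2})=\widetilde O(Nd)$.

**Privacy.** Fix $P$ and two neighboring batches. W.h.p. over $\Pi$, every surviving row satisfies $\|P^\top x\|\le1$. The filtered batches are equal or neighboring, so the round is $\varepsilon$-private by Lemma 3. Each sample enters only one round.

**Accuracy.** Assume that $\Sigma+\lambda_kI\preceq\Gamma_k\preceq6(\Sigma+\lambda_kI)$, as holds for $k=0$. Then w.h.p. every sample has $\|P^\top x\|^2=O(1/K)$, so none is zeroed. Since $N\ge K^2d$, we also have $N^{-1}X^\top X\approx_\eta\Sigma$ w.h.p.

By Lemma 3, the difference $\widehat\Sigma_k-N^{-1}X^\top X$ lies between $\pm\eta(N^{-1}X^\top X+\Gamma_k)$. Hence $\widehat\Sigma_k-\Sigma$ lies between $\pm4\eta\Gamma_k$, and so between $\pm\frac\chi2(\Sigma+\lambda_kI)$. This gives the assumption for $k+1$. In the last round, $\lambda_{k^*}I=I\preceq\Sigma$, so $\widehat\Sigma_{k^*}\approx_\chi\Sigma$. ∎
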